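# Admissibility and Bayesian Shrinkage in the Prediction of Multinomial Tables from Negative Multinomial Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prediction of several multinomial tables from independent negative multinomial vectors under the Kullback–Leibler divergence, with arbitrary sample sizes and dimensions. First, we show that the hierarchical prior of Hamura (2020) improves on the Jeffreys prior however many future trials there are, provided that every vector has length at least four. Second, we give a necessary and sufficient condition for admissibility of the predictive mass based on any Dirichlet prior with proper posterior. For the Jeffreys prior and vectors of lengths $m_1,\dots,m_N$, inadmissibility holds exactly when $\sum_\nu(m_\nu-1)\ge3$, or when this sum is $2$ and at least two of the lengths equal $1$. Finally, we construct a hierarchical prior which gives a closed-form improvement in every inadmissible case off the boundary.

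## 1 Introduction

Shrinkage methods for counts go back to Clevenson and Zidek (1975). For negative multinomial samples, improved point estimators were found by Tsui (1986) and Hamura and Kubokawa (2020). In prediction, Komaki (2004) showed that the Jeffreys predictive density for three or more Poisson variables is inadmissible, and Komaki (2015) and Li and Komaki (2022) allowed unequal durations. The exact dimension at which the usual predictive density becomes inadmissible is known for normal models (Komaki (2001), Brown, George, and Xu (2008)) and for gamma models (Komaki (2026), Li and Komaki (2026)).

The closest work to ours is Hamura (2020), where negative multinomial vectors are observed and multinomial tables are predicted. Theorem 3.1 of that paper gives a sufficient condition for a hierarchical prior to improve on a Dirichlet prior. For the Jeffreys prior, it requires $m_\nu>2l_\nu+1$ for every $\nu$, where $l_\nu$ counts the future trials involving the $\nu$th vector. We know of no later improvement, and three questions remain. First, the condition fails for any fixed model once the tables are large enough. Second, it is imposed on each vector separately, so it cannot detect a gain from combining short vectors. Third, it says nothing about when improvement is impossible. This paper answers all three.

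In Section 2, we keep Hamura's prior and weaken the dominance condition. For the Jeffreys prior, $m_\nu>2l_\nu+1$ becomes $m_\nu>3$. We borrow from Hamura (2020) the device of revealing future trials one at a time, together with an integration by parts which originates in Komaki (2015) and Hamura and Kubokawa (2020). The new ingredient is an inequality which averages over the trials already revealed.

In Section 3, we obtain our main result, which determines exactly when a Dirichlet predictive mass is admissible. The proof is guided by the link between admissibility and recurrence due to Brown (1971), Johnstone (1984, 1986), and Eaton (1992); see Hobert and Schweinsberg (2002) for geometric samples. It uses the flow method of Lyons (1983) in one direction and the method of Blyth (1951), with squared cutoffs as in Brown and Hwang (1982), in the other. Both arguments are given in full.

In Section 4, we construct a hierarchical prior which pools the vectors. Section 5 describes what remains open, and the proofs are in the Appendix.

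## 2 Hierarchical Bayes Predictive Density Estimation

For $\nu=1,\dots,N$, let $m_\nu\in\mathbb N$ and $r_\nu>0$ be known, and let $p_{0,\nu},\dots,p_{m_\nu,\nu}$ be unknown positive numbers with sum one. We observe independent vectors $X_\nu=(X_{i,\nu})_{i=1}^{m_\nu}$ with mass functions
$$
\frac{\Gamma(r_\nu+\sum_i x_{i,\nu})}{\Gamma(r_\nu)\prod_i x_{i,\nu}!}\,p_{0,\nu}^{r_\nu}\prod_{i=1}^{m_\nu}p_{i,\nu}^{x_{i,\nu}},\qquad x_\nu\in\mathbb N_0^{m_\nu}.
$$
The future observation $W$ is independent of $X=(X_\nu)$ and consists of $L\ge1$ independent multinomial tables. Table $\lambda$ involves a nonempty set $\mathcal S_\lambda\subset\{1,\dots,N\}$ and has $l^{(\lambda)}\ge 1$ trials. Its cells are indexed by $(i_\nu)\in\prod_{\nu\in\mathcal S_\lambda}\{0,\dots,m_\nu\}$ and have probabilities $\prod_{\nu\in\mathcal S_\lambda}p_{i_\nu,\nu}$. If $f(\cdot\mid p)$ is the mass function of $W$, a predictive mass $\hat f$ has risk
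$$
R(p,\hat f)=E\big[\log\{f(W\mid p)/\hat f(W;X)\}\big].
$$
Admissibility always refers to the class of all predictive masses. Put
$$
l_\nu=\sum_{\lambda:\,\nu\in\mathcal S_\lambda}l^{(\lambda)},\qquad \mathcal N=\{\nu:l_\nu\ge1\},\qquad Z_\nu=\sum_{i=1}^{m_\nu}X_{i,\nu},\qquad q_\nu=1-p_{0,\nu}.
$$

Consider the possibly improper Dirichlet prior
$$
\pi(p)\propto\prod_{\nu=1}^N p_{0,\nu}^{a_{0,\nu}-1}\prod_{i=1}^{m_\nu}p_{i,\nu}^{a_{i,\nu}-1},
$$
where $a_{0,\nu}\in\mathbb R$ and $a_{i,\nu}>0$ for $i\ge1$. Let $a_\nu=\sum_{i\ge1}a_{i,\nu}$ and $b_\nu=r_\nu+a_{0,\nu}$. Throughout, we assume that $b_\nu>0$ for all $\nu$, which is the condition for posterior propriety. The Jeffreys prior has $a_{0,\nu}=(1-m_\nu)/2$ and $a_{i,\nu}=1/2$ (Hamura (2020), Lemma 3.1).

The Bayesian predictive mass is the posterior mean of $f(\cdot\mid p)$. We denote it by $\hat f_0$ for the prior $\pi$, and by $\hat f_h$ for a prior $h\pi$, where $h\ge0$ is a function of $(p_{0,\nu})_{\nu=1}^N$. For $s,t\in\mathbb N_0^N$, define
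$$
H(s,t)=E[h(P_1,\dots,P_N)],\qquad P_\nu\sim{\rm Beta}(b_\nu+s_\nu,\,a_\nu+t_\nu)\ \text{ independently}.
$$
This is positive and finite for every $h$ used below.

Each trial of table $\lambda$ consists of one independent categorical draw for each $\nu\in\mathcal S_\lambda$. Thus $W$ is a function of independent variables $Y=(Y_{k,\nu})_{1\le k\le l_\nu,\ \nu\in\mathcal N}$ with $P(Y_{k,\nu}=i)=p_{i,\nu}$. Let $S_\nu$ be the number of zeros among $Y_{1,\nu},\dots,Y_{l_\nu,\nu}$, and write $T=Z+l-S$ in vector notation.

**Lemma 2.1.** *A Bayesian predictive mass has the same risk for $W$ as for $Y$, and it is admissible for $W$ if and only if it is admissible for $Y$. Moreover,*
$$
\frac{\hat f_h(Y;X)}{\hat f_0(Y;X)}=\frac{H(S,T)}{H(0,Z)}.\tag{2.1}
$$

Hamura's hierarchical prior corresponds to
$$
h=\int_0^\infty u^{\alpha-1}e^{-\beta u}\prod_{\nu=1}^Np_{0,\nu}^{\gamma_\nu u}\,du,\qquad \alpha,\beta,\gamma_\nu>0.\tag{2.2}
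$$
Let $\eta_\nu=(\alpha+1)\gamma_\nu/(\beta+\gamma_\nu)$ and $y_+=\max(y,0)$.

**Theorem 2.1.** *Let $h$ be given by (2.2). Suppose that, for every $\nu\in\mathcal N$, we have $r_\nu\ge1$ and*
$$
\eta_\nu+(r_\nu+l_\nu-2)(\eta_\nu-a_\nu)_+\le-1-a_{0,\nu}.\tag{2.3}
$$
*Then $R(p,\hat f_h)<R(p,\hat f_0)$ for all $p$.*

This contains Theorem 3.1 of Hamura (2020). Indeed, that theorem assumes $r_\nu\ge1$ and a condition, numbered (3.4) there, which is equivalent to
$$
\eta_\nu+(r_\nu-1)(\eta_\nu-a_\nu)_+\le-l_\nu-a_{0,\nu}.
$$
For $\nu\in\mathcal N$, the right side is less than $r_\nu-1$, so that $(\eta_\nu-a_\nu)_+<1$. Adding the inequality $(l_\nu-1)(\eta_\nu-a_\nu)_+\le l_\nu-1$ gives (2.3). When $\eta_\nu\le a_\nu$, condition (2.3) does not involve the future sample sizes at all.

**Corollary 2.1.** *Let $\pi$ be the Jeffreys prior. If $m_\nu\ge4$ and $\eta_\nu\le(m_\nu-3)/2$ for all $\nu\in\mathcal N$, then the prior given by (2.2) improves on $\pi$ for all $l^{(1)},\dots,l^{(L)}$.*

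## 3 Admissibility of the Dirichlet Predictive Mass

Define
$$
\delta=\sum_{\nu\in\mathcal N}(-a_{0,\nu})_+,\qquad J=\#\{\nu\in\mathcal N:a_{0,\nu}=0\}.
$$

**Theorem 3.1.** *The predictive mass $\hat f_0$ is inadmissible if and only if*
$$
\delta>1,\qquad\text{or}\qquad\delta=1\ \text{ and }\ J\ge2.\tag{3.1}
$$
*Under (3.1), the predictive mass (6.7) has strictly smaller risk than $\hat f_0$ at every $p$.*

No assumption beyond posterior propriety is made. The criterion is free of the $r_\nu$ and of the $a_{i,\nu}$ with $i\ge1$, and it depends on the tables only through $\mathcal N$. Taking one vector shows that the constant $-1$ in (2.3) cannot be increased.

**Corollary 3.1.** *Suppose that $r_\nu>(m_\nu-1)/2$ for all $\nu$. The Jeffreys predictive mass is inadmissible if and only if one of the following holds:*

(i) *$\sum_{\nu\in\mathcal N}(m_\nu-1)\ge3$;*

(ii) *$\sum_{\nu\in\mathcal N}(m_\nu-1)=2$, and $m_\nu=1$ for at least two $\nu\in\mathcal N$.*

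Table 1 illustrates the corollary for a single table, whose sides have lengths $m_\nu+1$. Binary factors alone never cause inadmissibility, but two of them do so on the boundary.

**Table 1.** The Jeffreys predictive mass for one table with $l^{(1)}$ trials.

| Shape | Hamura (2020) | Corollary 3.1, for every $l^{(1)}$ |
|---|---|---|
| $2\times\dots\times2$, $\ 3\times2\times\dots\times2$ | no conclusion | admissible |
| $3\times3$, $\ 3\times3\times2$, $\ 4\times2$ | no conclusion | admissible |
| $3\times3\times2\times2$, $\ 4\times2\times2$ | no conclusion | inadmissible |
| $3\times4$, $\ 4\times4$, $\ 3\times3\times3$ | no conclusion | inadmissible |
| $5\times5$ | inadmissible if $l^{(1)}=1$ | inadmissible |

## 4 A Prior Which Pools the Vectors

Theorem 2.1 needs $a_{0,\nu}<-1$ for each $\nu\in\mathcal N$, whereas (3.1) involves only a sum. We now give a Bayesian improvement under the sole condition $\delta>1$.

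For $0<v\le1$, let
$$
h_{\nu,v}=v^{-a_\nu}\Big(\frac{1-q_\nu/v}{1-q_\nu}\Big)^{b_\nu-1}\mathbf 1(q_\nu<v).
$$
Multiplying $\pi$ by $h_{\nu,v}$ rescales the posterior distribution of $(p_{i,\nu})_{i\ge1}$ by the factor $v$. Write $(y)_j=y(y+1)\cdots(y+j-1)$.

**Lemma 4.1.** *Let $V$ be a random vector in $(0,1]^N$ and let $h=E[\prod_\nu h_{\nu,V_\nu}]$. Then*
$$
H(s,t)=E\Big[\prod_{\nu=1}^N V_\nu^{t_\nu}\sum_{j=0}^{s_\nu}\binom{s_\nu}{j}\frac{(a_\nu+t_\nu)_j}{(b_\nu+s_\nu-j)_j}(1-V_\nu)^j\Big].\tag{4.1}
$$

Let $\mathcal N_+=\{\nu\in\mathcal N:a_{0,\nu}<0\}$. For $\varepsilon\in(0,1)$ and $\nu\in\mathcal N_+$, put
$$
\phi_\nu(x)=\frac{b_\nu}{l_\nu}\int_0^x\Big\{1+\frac1\varepsilon\Big(1+\frac y{r_\nu}\Big)^{-\varepsilon}\Big\}dy.
$$
Since $\phi_\nu(0)=0$ and $\phi_\nu'$ is completely monotone, $e^{-u\phi_\nu}$ is the Laplace transform of a probability distribution on $[0,\infty)$ for each $u>0$ (Feller (1971), Section XIII.7).

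Let $U$ be gamma distributed with shape $\alpha$ and rate $\beta$. Given $U$, take independent $V_\nu\in(0,1]$ with $E[V_\nu^x\mid U]=e^{-U\phi_\nu(x)}$ for $\nu\in\mathcal N_+$, and set $V_\nu=1$ for the other $\nu$. The prior of Lemma 4.1 then satisfies
$$
H(0,t)=\{\beta/\rho(t)\}^\alpha,\qquad\rho(t)=\beta+\sum_{\nu\in\mathcal N_+}\phi_\nu(t_\nu).\tag{4.2}
$$
Expanding the powers of $1-V_\nu$ in (4.1) expresses $H(s,t)$ as a finite linear combination of values of (4.2). Hence $\hat f_h$ can be computed without numerical integration.

**Theorem 4.1.** *Assume that $\delta>1$. For every sufficiently small $\varepsilon>0$, there is a finite $\beta_\varepsilon$ such that this prior satisfies $R(p,\hat f_h)<R(p,\hat f_0)$ for all $p$ whenever $0<\alpha\le\varepsilon$ and $\beta\ge\beta_\varepsilon$.*

In particular, the Jeffreys prior is improved by another prior throughout case (i) of Corollary 3.1. This includes the model with $m_1=m_2=3$ simulated by Hamura (2020), to which the dominance theorem of that paper does not apply.

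## 5 Discussion

Theorem 3.1 settles the admissibility of Dirichlet predictive masses in this model, but two questions about the improvements remain. In the boundary case $\delta=1$, $J\ge2$, our dominating mass is explicit, but we have not shown that it is Bayesian. Also, Theorem 4.1 does not identify the largest range of hyperparameters, and we do not claim that the improved masses are themselves admissible.

## 6 Appendix

### 6.1 Lemmas

The variable $Z_\nu$ has mass function $(r_\nu)_xp_{0,\nu}^{r_\nu}q_\nu^x/x!$. Let $e_\nu$ be the $\nu$th unit vector. Shifting the index of summation gives the following identities of Hudson's (1978) type for bounded $g$:
$$
q_\nu E[g(Z)]=E\Big[\frac{Z_\nu\,g(Z-e_\nu)}{r_\nu+Z_\nu-1}\Big],\qquad E[Z_\nu g(Z)]=q_\nu E[(r_\nu+Z_\nu)g(Z+e_\nu)].\tag{6.1}
$$
The fraction is taken to be zero when $Z_\nu=0$.

The next lemma is the averaging inequality. All its variables are scalar.

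**Lemma 6.1.** *Let $r>1$, $p=1-q\in(0,1)$, and $k\in\mathbb N_0$. Let $Z$ have mass function $(r)_xp^rq^x/x!$, let $S\sim{\rm Bin}(k,p)$ be independent of $Z$, and put $T=Z+k-S$. Let $F:\{0,\dots,k+1\}\times\mathbb N_0\to\mathbb R$ have polynomial growth. Suppose that, for $0\le s\le k$, the difference $d(s,t)=F(s+1,t)-F(s,t)$ is positive for all $t\ge0$ and*
$$
t\{F(s+1,t-1)-F(s+1,t)\}\le(r-1+s)\,d(s,t),\qquad t\ge1.\tag{6.2}
$$
*Then $E[pF(S+1,T)+qF(S,T+1)]>E[F(S,T)]$.*

**Proof.** Put $c(s,t)=F(s,t)-F(s,t+1)$. We must show that $E[p\,d(S,T)-q\,c(S,T)]>0$.

Since $c(s,t)=c(s+1,t)+d(s,t+1)-d(s,t)$, condition (6.2) at $(s,t+1)$ gives
$$
c(s,t)\le\frac{r+s+t}{t+1}\,d(s,t+1)-d(s,t).
$$
For $s\ge1$, the same condition at $(s-1,t+1)$ gives
$$
c(s,t)\le\frac{r-2+s}{t+1}\,d(s-1,t+1).
$$
On the event $(S,Z)=(s,x)$, where $t=x+k-s$, we combine these bounds with weights
$$
\omega(s,x)=\frac{p(r+x)}{p(r+x)+s}\qquad\text{and}\qquad1-\omega(s,x),
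$$
respectively. The second weight vanishes when $s=0$.

The joint mass function $P(s,x)$ of $(S,Z)$ satisfies
$$
qP(s,x-1)=\frac{x}{r+x-1}P(s,x),\qquad qP(s+1,x)=\frac{p(k-s)}{s+1}P(s,x).
$$
All the series converge absolutely, so we may collect the terms in $d(s,t)$. They come from $(s,x)$, $(s,x-1)$, and $(s+1,x)$. With $\sigma=p(r+x-1)+s>0$, we obtain
$$
E[p\,d(S,T)-q\,c(S,T)]\ge p\sum_{s,x}P(s,x)\,d(s,t)\Big\{\frac{r+x+s}{\sigma+p}-\frac{x(r-1+s+t)}{t\sigma}-\frac{(k-s)(r-1+s)}{t(\sigma+p+1)}\Big\}.
$$
When $t=0$, the last two terms are absent and the expression in braces is positive. When $t\ge1$, we replace $\sigma+p+1$ by $\sigma$ and use $x+k-s=t$. The expression is then at least
$$
\frac{r+x+s}{\sigma+p}-\frac{r-1+x+s}{\sigma}=\frac{qs}{\sigma(\sigma+p)}\ge0.
$$
Since $P(k,0)>0$, the sum is positive. $\square$

**Proof of Lemma 2.1.** The probability of $Y=y$ depends on $y$ only through the marginal totals of the tables. Hence $Y$ is conditionally uniform given $W$, for every $p$. Spreading a predictive mass for $W$ uniformly over the corresponding values of $Y$ preserves its risk, and it maps each Bayesian mass to the Bayesian mass for the same prior. Conversely, summing a predictive mass for $Y$ over these values does not increase its risk, by the log-sum inequality. This proves the first statement.

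By Bayes' formula, the left side of (2.1) equals $E_\pi[h\mid X,Y]/E_\pi[h\mid X]$. Under $\pi$, the $p_{0,\nu}$ are independent ${\rm Beta}(b_\nu+S_\nu,a_\nu+T_\nu)$ given $(X,Y)$, and independent ${\rm Beta}(b_\nu,a_\nu+Z_\nu)$ given $X$. This gives (2.1). $\square$

From now on we predict $Y$. The risk of $\hat f_0$ is finite, because $-\log\hat f_0$ grows at most logarithmically in $X$.

**Proof of Lemma 4.1.** Fix $\nu$ and omit it. The substitution $q=vy$ gives
$$
\int_0^1h_v\,(1-q)^{b+s-1}q^{a+t-1}dq=v^t\int_0^1(1-y)^{b-1}\{(1-y)+(1-v)y\}^sy^{a+t-1}dy.
$$
Expand the $s$th power and divide by $\int_0^1(1-q)^{b+s-1}q^{a+t-1}dq$. Then multiply over $\nu$ and average over $V$. $\square$

### 6.2 Proofs of the theorems

**Proof of Theorem 2.1.** For $0\le k\le l$ coordinatewise, let $S^{(k)}_\nu$ count the zeros among the first $k_\nu$ draws for vector $\nu$, and put
$$
\Phi(k)=E[\log H(S^{(k)},Z+k-S^{(k)})].
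$$
By (2.1), $R(p,\hat f_0)-R(p,\hat f_h)=\Phi(l)-\Phi(0)$. These expectations are finite. Indeed, $h=\Gamma(\alpha)(\beta-\sum_\nu\gamma_\nu\log p_{0,\nu})^{-\alpha}$ is bounded, and Jensen's inequality gives $H\ge\Gamma(\alpha)(\beta-\sum_\nu\gamma_\nu E\log P_\nu)^{-\alpha}$. Thus $\log H$ has polynomial growth in $t$.

It suffices to show that $\Phi(k+e_\nu)>\Phi(k)$ whenever $k_\nu<l_\nu$. Condition on the variables belonging to the other vectors, regard $H$ as a function of $(s,t)=(s_\nu,t_\nu)$, and omit the index $\nu$. Condition (2.3) gives $r>-a_0>1$. We verify the hypotheses of Lemma 6.1 for $F=\log H$ and $0\le s\le l-1$.

Put $A=b+s$ and $B=a+t$, and substitute $y=\gamma u$ in (2.2). Up to a constant factor,
$$
H(s,t)=\frac{\Gamma(A+B)}{\Gamma(A)}\int_0^\infty y^{\alpha-1}\varphi(y)\,dy,\qquad\varphi(y)=e^{-\beta y/\gamma}w(y)\frac{\Gamma(A+y)}{\Gamma(A+B+y)}.
$$
Here $w(y)=\prod_{\nu'\ne\nu}E[P_{\nu'}^{\gamma_{\nu'}y/\gamma}]$ is positive, smooth, and nonincreasing. Let
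$$
I_j=\frac{\Gamma(A+B)}{\Gamma(A+1)}\int_0^\infty\frac{y^{\alpha-1+j}\varphi(y)}{A+B+y}\,dy.
$$
The recursion $\Gamma(y+1)=y\Gamma(y)$ gives
$$
H(s+1,t)-H(s,t)=BI_1>0,\qquad H(s+1,t-1)-H(s+1,t)=AI_1+I_2\quad(t\ge1).\tag{6.3}
$$

The digamma function satisfies $\psi'(y)\ge1/y$. Therefore
$$
-\frac{\varphi'(y)}{\varphi(y)}\ge\frac\beta\gamma+\psi(A+B+y)-\psi(A+y)\ge\Big(\frac\beta\gamma+1\Big)\frac{B}{A+B+y}.
$$
Inserting this in $(\alpha+1)\int y^\alpha\varphi\,dy=-\int y^{\alpha+1}\varphi'\,dy$ yields $BI_2\le\eta\{(A+B)I_1+I_2\}$. Equivalently,
$$
(B-\eta)(AI_1+I_2)\le B(A+\eta)I_1.
$$
For $t\ge1$ and $s\le l-1$, condition (2.3) gives $(r-1+s)(\eta-a)\le t(-1-a_0-\eta)$. This rearranges to
$$
t(A+\eta)\le(r-1+s)(B-\eta).
$$
The last two displays imply $t(AI_1+I_2)\le(r-1+s)BI_1$. By (6.3) and the inequalities $1-1/y\le\log y\le y-1$,
$$
t\log\frac{H(s+1,t-1)}{H(s+1,t)}\le\frac{t(AI_1+I_2)}{H(s+1,t)}\le\frac{(r-1+s)BI_1}{H(s+1,t)}\le(r-1+s)\log\frac{H(s+1,t)}{H(s,t)}.
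$$
This is (6.2), and Lemma 6.1 completes the proof. $\square$

**Proof of Theorem 3.1.** For $\nu\notin\mathcal N$, the mass $\hat f_0$ does not depend on $a_{0,\nu}$, so we may set $a_{0,\nu}=1$. Below, $c$ and $C$ denote positive constants depending only on the model and on $\pi$, and $\asymp$ means equality up to such constants. For $z\in\mathbb N_0^N$, write $|z|=\sum_\nu z_\nu$ and $\|z\|=\max_\nu z_\nu$.

With a suitable normalization of $\pi$, the marginal measure of $Z$ is $\mu(z)=\prod_\nu\mu_\nu(z_\nu)$, where
$$
\mu_\nu(x)=\frac{(r_\nu)_x}{x!}\,\frac{\Gamma(b_\nu)\Gamma(a_\nu+x)}{\Gamma(a_\nu+b_\nu+x)}\asymp(1+x)^{-a_{0,\nu}-1}.
$$
Put $M_\nu(n)=\sum_{x\le n}\mu_\nu(x)$ and $M(n)=\prod_\nu M_\nu(n)$. Then
$$
M(n)\asymp(1+n)^\delta\log^J(2+n).\tag{6.4}
$$
Thus (3.1) holds if and only if $\sum_n1/M(n)<\infty$.

*Inadmissibility under (3.1).* We ignore the vectors outside $\mathcal N$, and so may assume that $\mathcal N=\{1,\dots,N\}$. Define the probability mass functions
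$$
Q_{\nu,n}(x)=\frac{\mu_\nu(x)\mathbf 1(x\le n)}{M_\nu(n)},\qquad Q_n(z)=\prod_\nu Q_{\nu,n}(z_\nu),
$$
and let
$$
\chi_{\nu,n}(x)=\sum_{y=0}^x\{Q_{\nu,n}(y)-Q_{\nu,n+1}(y)\}=\frac{M_\nu(x)\mu_\nu(n+1)}{M_\nu(n)M_\nu(n+1)}\mathbf 1(x\le n).
$$
We have
$$
Q_{\nu,n}\le CQ_{\nu,n+1},\qquad0\le\chi_{\nu,n}(x)\le C\,\frac{1+x}{1+n}\,Q_{\nu,n+1}(x).
$$
For the second bound, use $M_\nu(x)\asymp(1+x)\mu_\nu(x)$ if $a_{0,\nu}<0$. If $a_{0,\nu}\ge0$, use $M_\nu(x)\le M_\nu(n)$ and $(1+n)^{-a_{0,\nu}}\le(1+x)^{-a_{0,\nu}}$.

The sequence $w_n=\sum_{j=0}^n1/M(j)$ is bounded. Define
$$
\theta_\nu(z)=\sum_{n\ge0}w_n\,\chi_{\nu,n}(z_\nu)\prod_{\nu'<\nu}Q_{\nu',n+1}(z_{\nu'})\prod_{\nu'>\nu}Q_{\nu',n}(z_{\nu'}),
$$
with $\theta_\nu(z)=0$ when $z_\nu=-1$. By the bounds above and (6.4),
$$
0\le\frac{\theta_\nu(z)}{\mu(z)}\le C(1+z_\nu)\sum_{n\ge\max(\|z\|,1)}\frac1{nM(n)}\le C\,\frac{1+z_\nu}{M(\|z\|)}.\tag{6.5}
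$$
Telescoping over $\nu$ and then summing by parts in $n$, we find that
$$
\sum_\nu\frac{\theta_\nu(z)-\theta_\nu(z-e_\nu)}{\mu(z)}=\sum_{n\ge0}w_n\frac{Q_n(z)-Q_{n+1}(z)}{\mu(z)}=\sum_{n\ge\|z\|}\frac1{M(n)^2}\ge c\,\frac{1+\|z\|}{M(\|z\|)^2}.\tag{6.6}
$$

Under $\hat f_0$, the events $\{Y_{1,\nu}\ne0\}$ are independent and have probabilities $\hat q_\nu(Z)=(a_\nu+Z_\nu)/(a_\nu+b_\nu+Z_\nu)$. For $\varepsilon>0$, put $\xi_\nu(z)=\varepsilon\theta_\nu(z)/\{\mu(z)\hat q_\nu(z)\}$. Then
$$
\hat f^*(y;X)=\hat f_0(y;X)\prod_\nu\frac{\exp\{-\xi_\nu(Z)\mathbf 1(y_{1,\nu}\ne0)\}}{1-\hat q_\nu(Z)+\hat q_\nu(Z)e^{-\xi_\nu(Z)}}\tag{6.7}
$$
is a predictive mass for $Y$. The induced mass for $W$ has no larger risk.

Since $M(n)\ge c(1+n)$, (6.5) shows that $0\le\xi_\nu\le1$ for small $\varepsilon$. Applying $e^y\le1+y+y^2$, valid for $|y|\le1$, to a centered Bernoulli variable gives
$$
\log(1-\hat q_\nu+\hat q_\nu e^{-\xi_\nu})\le-\hat q_\nu\xi_\nu+(1-\hat q_\nu)\xi_\nu^2.
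$$
Hence
$$
R(p,\hat f_0)-R(p,\hat f^*)\ge\sum_\nu E[(\hat q_\nu-q_\nu)\xi_\nu-(1-\hat q_\nu)\xi_\nu^2].
$$
For $z_\nu\ge1$ we have $\mu(z)/\mu(z-e_\nu)=\hat q_\nu(z-e_\nu)(r_\nu+z_\nu-1)/z_\nu$. So (6.1) gives $q_\nu E[\xi_\nu(Z)]=\varepsilon E[\theta_\nu(Z-e_\nu)/\mu(Z)]$. Using (6.5), (6.6), and $1-\hat q_\nu\le C/(1+Z_\nu)$, we conclude that
$$
R(p,\hat f_0)-R(p,\hat f^*)\ge(c\varepsilon-C\varepsilon^2)\,E\Big[\frac{1+\|Z\|}{M(\|Z\|)^2}\Big].
$$
For a sufficiently small fixed $\varepsilon$, this is positive at every $p$.

*Admissibility when (3.1) fails.* In this case $M(n)\le C(1+n)\log(2+n)$. For $n\ge16$, let $U_1,U_2$ be independent with density
$$
\{u\log(1/u)\log\log n\}^{-1},\qquad1/n\le u\le1/e.
$$
Put $U=U_1+U_2$, and apply Lemma 4.1 with $V_\nu=e^{-U}$ for all $\nu$. Denote the resulting objects by $h_n$, $H_n$, and $\hat f_n$. Then
$$
H_n(0,z)=g_n(z)^2,\qquad g_n(z)=E[e^{-U_1|z|}]\le e^{-|z|/n}.
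$$
Thus $h_n\pi$ has finite total mass $\sum_z\mu(z)H_n(0,z)$. Also $H_n(0,z)\to1$ for each $z$, since $U_1\to0$ in probability.

Fix $X=x$ with totals $z$, and put $\tau=1+|z|$. For $0\le s\le l$, let $\zeta(s)=1+\max\{z_\nu:s_\nu\ge1\}$, with $\zeta(0)=1$. By (4.1) and $1-e^{-U}\le U$,
$$
|H_n(s,z+l-s)-H_n(0,z)|\le C\sum_{j=1}^{|l|}\zeta(s)^jE[U^je^{-U|z|}]\le C g_n(z)\frac{\zeta(s)}{\tau}\sum_{j=1}^{|l|}E[(\tau U_1)^je^{-\tau U_1}].
$$
The second step uses $U^j\le2^{j-1}(U_1^j+U_2^j)$, $\zeta(s)\le\tau$, and $U_1\le1$. Furthermore,
$$
E[(\tau U_1)^je^{-\tau U_1}]\le\frac{e^{-\tau/(2n)}}{\log\log n}\int_0^{1/e}\frac{(\tau u)^je^{-\tau u/2}}{u\log(1/u)}\,du\le\frac{Ce^{-\tau/(2n)}}{\log(1+\tau)\log\log n},
$$
as is seen by splitting the integral at $u=(1+\tau)^{-1/2}$.

Under $\hat f_0(\cdot;x)$, the probability of $S_\nu\ge1$ is at most $l_\nu b_\nu/(a_\nu+b_\nu+z_\nu)$. So the mean of $\zeta(S)^2$ is at most $C\tau$. Write ${\rm KL}_x$ for the Kullback–Leibler divergence between two predictive masses at $X=x$. Bounding it by the chi-squared divergence and using (2.1), we get
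$$
H_n(0,z)\,{\rm KL}_x(\hat f_n\|\hat f_0)\le\frac{Ce^{-\tau/n}}{\tau\log^2(1+\tau)(\log\log n)^2}.
$$

Let $\tilde\mu(x)>0$ be the marginal measure of $X$ under $\pi$. The marginal measure under $h_n\pi$ is $\tilde\mu(x)H_n(0,z)$. The set $\{2^k\le\tau<2^{k+1}\}$ has $\tilde\mu$-measure at most $M(2^{k+1})\le C2^k(k+1)$. Therefore
$$
\Delta_n:=\sum_x\tilde\mu(x)H_n(0,z)\,{\rm KL}_x(\hat f_n\|\hat f_0)\le\frac{C}{(\log\log n)^2}\sum_{k\ge0}\frac{e^{-2^k/n}}{k+1}\le\frac C{\log\log n}\to0.
$$

The integrated risk of $\hat f_n$ under $h_n\pi$ is finite, since it is at most that of the uniform mass on the finite range of $Y$. The integrated risk of any $\hat f$ exceeds it by $\sum_x\tilde\mu(x)H_n(0,z){\rm KL}_x(\hat f_n\|\hat f)$. If $R(p,\hat f)\le R(p,\hat f_0)$ for all $p$, this excess is at most $\Delta_n$. For each $x$, both ${\rm KL}_x(\hat f_n\|\hat f)$ and ${\rm KL}_x(\hat f_n\|\hat f_0)$ then tend to zero. Pinsker's inequality gives $\hat f=\hat f_0$. $\square$

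**Proof of Theorem 4.1.** Sums over $\nu$ run over $\mathcal N_+$, and $\delta_\nu=-a_{0,\nu}=r_\nu-b_\nu>0$. Constants $C$ do not depend on $\varepsilon$, $\alpha$, $\beta$, or $p$. Each $\phi_\nu'$ is positive, decreasing, and convex, and
$$
\phi_\nu'\le C/\varepsilon,\qquad-\phi_\nu''(x)/\phi_\nu'(x)\le\varepsilon/(r_\nu+x).\tag{6.8}
$$
Since $\phi_\nu'(x)\to b_\nu/l_\nu$ as $x\to\infty$, the number
$$
\beta_\varepsilon=\varepsilon^{-2}+\sum_\nu\sup_{x\ge0}\Big\{\frac{l_\nu}{b_\nu}(r_\nu+x)\phi_\nu'(x)^2-(1+\varepsilon)\phi_\nu(x)\Big\}
$$
is finite. Take $\varepsilon$ small, $\alpha\le\varepsilon$, and $\beta\ge\beta_\varepsilon$. With $G_\nu(z)=\phi_\nu'(z_\nu)/\rho(z)$, we then have
$$
\sum_\nu\frac{l_\nu}{b_\nu}(r_\nu+z_\nu)G_\nu(z)^2\le\frac{1+\varepsilon}{\rho(z)}.\tag{6.9}
$$

We first bound the logarithm of (2.1) from below. Let
$$
K_\nu=\frac{S_\nu(a_\nu+T_\nu)}{b_\nu+S_\nu-1},\qquad y_\nu=\log\frac{\rho(T+e_\nu)}{\rho(T)},
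$$
where $K_\nu=0$ if $S_\nu=0$. Keeping only the terms of total degree zero and one in the $1-V_\nu$ in (4.1) gives
$$
H(S,T)\ge H(0,T)\Big\{1+\sum_\nu K_\nu(1-e^{-\alpha y_\nu})\Big\}.
$$
Concavity of $\phi_\nu$ and $\phi_\nu'(0)\le\beta$ imply
$$
(1+T_\nu)y_\nu\le\{\phi_\nu'(0)+\phi_\nu(T_\nu)\}/\rho(T)\le1.
$$
So the sum in braces is at most $C\alpha$. Since $0\le T-Z\le l$ and $\beta\ge\varepsilon^{-2}$, (6.8) gives $y_\nu\ge(1-C\varepsilon)G_\nu(Z)$. Concavity also gives
$$
\log\{\rho(T)/\rho(Z)\}\le\sum_\nu(l_\nu-S_\nu)G_\nu(Z).
$$
Using $\log(1+y)\ge y(1-y)$ and $1-e^{-y}\ge y(1-y)$ for $y\ge0$, we obtain
$$
\frac{R(p,\hat f_0)-R(p,\hat f_h)}{\alpha}\ge\sum_\nu E\big[G_\nu(Z)\{(1-C\varepsilon)K_\nu-l_\nu q_\nu\}\big].\tag{6.10}
$$

Fix $\nu$, write $p=p_{0,\nu}$, and omit the index from $a,b,l,q,r,K,G,\phi$. Let $\kappa=l/\{b+(l-1)p\}\le l/b$, and let $S'\sim{\rm Bin}(l-1,p)$ be independent of $Z$. Jensen's inequality gives
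$$
E[K\mid Z]=lp\,E\Big[\frac{a+Z_\nu+l-1-S'}{b+S'}\,\Big|\,Z\Big]\ge\kappa p\{a+Z_\nu+(l-1)q\}.
$$
By (6.8) and concavity, $G(z+e_\nu)/G(z)\ge1-\varepsilon/(r+z_\nu)-G(z)$. Hence the second identity in (6.1) yields
$$
pE[Z_\nu G]=qE[rG-(r+Z_\nu)\{G(Z)-G(Z+e_\nu)\}]\ge(qr-\varepsilon)E[G]-E[(r+Z_\nu)G^2].
$$
Since $lq=\kappa\{qb+(l-1)pq\}$, the $\nu$th term of (6.10) is at least
$$
\kappa(pa+q\delta_\nu-C\varepsilon)E[G]-\frac lbE[(r+Z_\nu)G^2].\tag{6.11}
$$

Both $\phi'(Z_\nu)$ and $1/\rho(Z)$ decrease in $Z_\nu$, and $E[1+Z_\nu/r]=1/p$. The covariance inequality and Jensen's inequality therefore give
$$
E[G]\ge\phi'(E[Z_\nu])\,E[1/\rho(Z)]\ge\frac bl\Big(1+\frac p\varepsilon\Big)E[1/\rho(Z)].
$$
For small $\varepsilon$, uniformly in $p\in(0,1)$,
$$
\Big(1+\frac p\varepsilon\Big)(pa+q\delta_\nu-C\varepsilon)\ge\delta_\nu-C\varepsilon+p\Big\{\frac{\min(a,\delta_\nu)-C\varepsilon}{\varepsilon}-\delta_\nu\Big\}\ge(\delta_\nu-C\varepsilon)\Big\{1+\frac{(l-1)p}b\Big\}.
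$$
Thus the first term of (6.11) is at least $(\delta_\nu-C\varepsilon)E[1/\rho(Z)]$. Summing over $\nu$ and using (6.9), we conclude that
$$
R(p,\hat f_0)-R(p,\hat f_h)\ge\alpha(\delta-1-C\varepsilon)E[1/\rho(Z)]
$$
at every parameter value. The right side is positive for small $\varepsilon$. $\square$

The two corollaries follow by substituting $a_{0,\nu}=(1-m_\nu)/2$ and $a_\nu=m_\nu/2$ in Theorems 2.1 and 3.1.
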